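# Sample Complexity of Determining Unlabeled Properties of Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Selecting the graph of an Ising model on $p$ variables, with degrees at most $d$ and neighborhood weights at most $B$, takes order $\log p$ samples. We determine what can be inferred from $n\le c\log p$ samples, when no edge can be located. The answer changes at $B_c=\frac d2\log\frac d{d-2}$. For $B<B_c$, the unlabeled data are asymptotically equivalent to independent Gaussians whose variances are the power sums of the pairwise correlations. The histogram of the correlations can be estimated at the minimax rate $1/n$, and we characterize the additive functionals that can be estimated from a number of samples independent of $p$. The histogram remains estimable at $B=B_c$. For $B>B_c$, every nontrivial additive functional needs $\Omega(\log p)$ samples. Under a mild condition on the weights, the number of edges is essentially the only additive graph parameter that is ever cheaper, in order, than the graph itself.

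## I. INTRODUCTION

Santhanam and Wainwright [20], [21] bounded the number of samples needed to recover the graph of an Ising model. For fixed degree and weights this number is of order $\log p$, and efficient algorithms now attain that order [5], [14], [24]. Motivated by gene networks, with thousands of variables and tens of samples, the introduction of [20] also asks whether anything useful can be extracted from so little data, and if so, what. A lower bound for selection only says that the graph cannot be. Here we answer the question for all additive functionals of the model.

There is reason to expect a positive answer. Symmetric properties of a discrete distribution can often be estimated before the distribution is learned [23], and so can the spectrum of a covariance matrix [15]. One might similarly hope to count edges or triangles, or to estimate the entropy, without finding an edge.

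Earlier work treats particular tasks. Neykov and Liu [18] show that exact tests of connectivity, cycles and cliques need order $\log p$ samples. Their hard instances differ in few edges, so they do not preclude approximate counting. Independence and identity testing are studied in [7], and testing of structural changes in [10]. For covariance matrices, see [8] on functionals and [12] on screening with fixed $n$. Closest to our mechanism is the broken sample problem of Bai and Hsing [2] and Jiao, Wu and Xu [13], where a hidden matching is detected through Gaussian fluctuations of histograms. Our rate $1/n$, and the moment matching behind it, parallel [15], [22].

We allow arbitrary graphs of bounded degree and unknown weights of either sign. We find a sharp transition at the uniqueness threshold of the $d$-regular tree. Low temperature was known to defeat particular selection algorithms [3], but the $\log p$ scaling of selection holds at every temperature. The transition found here applies to all estimators.

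Section II sets up the problem and Section III states the results. Sections IV and V collect the tools. Section VI proves the Gaussian approximation, and Sections VII–X prove the main theorems.

## II. PROBLEM STATEMENT

A model $\theta$ on a graph $(V,E)$ with $|V|=p$ is the distribution

$$\mathbb P_\theta(x)\propto\exp\Big\{\sum_{(s,t)\in E}\theta_{st}x_sx_t\Big\},\qquad x\in\{-1,1\}^V .$$

Fix $d\ge3$ and $0<\lambda\le B/d$. As in [20], $\mathcal G_{d,p}$ consists of the models with degrees at most $d$, with $|\theta_{st}|\ge\lambda$ on every edge, and with *width* $\max_s\sum_t|\theta_{st}|$ at most $B$. Put $\mathcal G_d=\bigcup_p\mathcal G_{d,p}$. We observe independent samples $X^1,\dots,X^n$, and estimators may be randomized. Positive constants $c,C$ may depend on $d,\lambda,B$ and on the cutoff $\tau$ below, but not on $n$, $p$ or $\theta$.

Let $\mu_{st}=\mathbb E X_sX_t$. The *correlation histogram* and the *power sums* are

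$$H_\theta=\frac1p\sum_{s<t:\ \mu_{st}\ne0}\delta_{\mu_{st}},\qquad \chi_k(\theta)=\frac1p\sum_{s,t}\mu_{st}^k=1+2\int x^k\,dH_\theta .$$

For fixed $0<\tau<\tanh B$, we compare histograms by the Wasserstein-type loss

$$\ell_\tau(H,H')=\sup\Big\{\Big|\int\varphi\,d(H-H')\Big|:\ \varphi\text{ is 1-Lipschitz and vanishes on }[-\tau,\tau]\Big\}.$$

A functional $F:\mathcal G_d\to\mathbb R$ is *additive* if it is invariant under relabeling and $F(\theta\oplus\theta')=F(\theta)+F(\theta')$ for disjoint unions. It is a *graph parameter* if it depends only on the graph, and *trivial* if it is a multiple of $p$. It is a *pair sum* if

$$F(\theta)=\alpha p+\sum_{s<t}\varphi(\mu_{st})\tag{1}$$

for a constant $\alpha$ and an arbitrary function $\varphi$ with $\varphi(0)=0$.

Let $n_F(p,\epsilon)$ be the least $n$ for which some estimator is within $\epsilon p$ of $F(\theta)$, with probability at least $2/3$, for every $\theta\in\mathcal G_{d,p}$. We call $F$

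* *dimension-free* if $\limsup_{p\to\infty} n_F(p,\epsilon)<\infty$ for every $\epsilon>0$;
* *hard* if $\liminf_{p\to\infty} n_F(p,\epsilon)/\log p>0$ for some $\epsilon>0$.

Since $O(\log p)$ samples recover the graph [5], a hard graph parameter has sample complexity $\Theta(\log p)$ for small $\epsilon$.

Finally, relabel the vertices by a uniformly random permutation, the same for all samples. We write $\Delta_n(\theta,\theta')$ for the total variation distance between the resulting laws of the data under $\theta$ and $\theta'$.

**Example 1.** In a triangle with weights $\lambda$, each pair has correlation $\rho=\tanh\lambda'$, where $\lambda'=\lambda+\operatorname{atanh}(\tanh^2\lambda)\in(\lambda,2\lambda)$. So a triangle with three isolated vertices has the same histogram as three disjoint edges of weight $\lambda'$. The two graphs differ in their numbers of triangles, components and leaves, and in matching number, independence number and maximum cut. The entropies also differ: they agree at $\rho=0$ and have derivatives $-3\lambda$ and $-3\lambda'$ in $\rho$. None of these functionals is a pair sum. $\square$

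## III. RESULTS

Define
$$B_c=\frac d2\log\frac d{d-2},\qquad\text{so that}\qquad (d-1)\tanh(B_c/d)=1 .$$
The first theorem gives the achievable part.

**Theorem 1.** *There are estimators $\hat H$ for which the following hold with probability at least $2/3$, for every $\theta\in\mathcal G_{d,p}$.*

*(a) If $B<B_c$ and $1\le n\le c\log p$, then $\ell_\tau(\hat H,H_\theta)\le C/n$.*

*(b) If $B=B_c$ and $n\ge2$, then $\ell_\tau(\hat H,H_\theta)\le C/\log n$, whatever the value of $p$.*

The second is the converse. Below $B_c$ the data contain nothing beyond $n$ moments of the histogram. Above $B_c$ a vanishing fraction of the vertices can hide even these.

**Theorem 2.** *(a) If $B<B_c$, then for all $\theta,\theta'\in\mathcal G_{d,p}$,*
$$\Delta_n(\theta,\theta')\le C^n\Big(\max_{k\le n}|\chi_k(\theta)-\chi_k(\theta')|+p^{-1/8}\Big).$$
*Moreover, for $1\le n\le c\log p$, no estimator attains loss $c/n$ with probability $2/3$ throughout $\mathcal G_{d,p}$.*

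*(b) Let $B'<B_c<B$. For all large $p$ there is a model $\theta_*\in\mathcal G_{d,q}$, with $q\le p^{63/64}$, such that*
$$\Delta_n(\theta\oplus\theta_*,\ \theta'\oplus\theta_*)\le C^np^{-1/32}$$
*whenever each of $\theta,\theta'\in\mathcal G_{d,p-q}$ either has width at most $B'$ or has all components of size at most $\frac12p^{1/64}$.*

These bounds lead to a classification, which assumes no continuity or locality of $F$.

**Theorem 3.** *Let $F$ be additive.*

*(a) For every $B$, if $F$ is not a pair sum, then $F$ is hard.*

*(b) If $B<B_c$, then $F$ is dimension-free if and only if, for every $\epsilon>0$, some pair sum $F'$ with polynomial $\varphi$ satisfies $|F-F'|\le\epsilon p$ on $\mathcal G_d$.*

*(c) If $B>B_c$, then every nontrivial $F$ is hard.*

*Nontrivial dimension-free additive functionals exist if and only if $B\le B_c$.*

Thus every functional in Example 1 is hard at every temperature. For graph parameters the answer is more explicit. The hypothesis $B\ge6\lambda$ below is automatic when $d\ge6$.

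**Theorem 4.** *Let $B\ge6\lambda$.*

*(a) Every additive graph parameter that is not a linear combination of $|V|$ and $|E|$ is hard.*

*(b) If $\lambda\le2\log\cosh(B-\lambda)$, then $|E|$ is hard.*

*(c) If $\lambda\ge B^2+3B^3$, then $n_{|E|}(p,\epsilon)=\Theta(\log(1/\epsilon))$ for small $\epsilon$ and all $p\ge p_0(\epsilon)$.*

Both boundaries in (b) and (c) are $\lambda=B^2+O(B^3)$ as $B\to0$. We do not resolve the window between them, or the optimal rate and exact classification at $B=B_c$.

## IV. PRELIMINARIES

### A. Properties of the unlabeled data

The *type* of a vertex $s$ is $(X^1_s,\dots,X^n_s)\in\{-1,1\}^n$. Let $N(x)$ count the vertices of type $x$. For nonempty $S\subseteq[n]$ put $x^S=\prod_{i\in S}x_i$ and

$$Z_S=\frac1{\sqrt p}\sum_s\prod_{i\in S}X^i_s=\frac1{\sqrt p}\sum_xN(x)x^S .$$

By Fourier inversion, $Z=(Z_S)$ determines $N$. After random relabeling, the data given $N$ are uniform over the arrays with those counts. Hence $\Delta_n$ is the total variation distance between the laws of $Z$.

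Fix an independent set $I$ with $|I|\ge p/(d+1)$. Given the spins outside $I$, those in $I$ are independent, and each takes either value with probability at least $\pi_0=1/(1+e^{2B})$.

In particular, if $n\le c\log p$, then with high probability every type occurs at least $\sqrt p$ times. Vertices of equal type are exchangeable after relabeling, so any proposed pair is an edge with probability $o(1)$. In this sense no edge can be located.

**Lemma 1.** *The $Z_S$ are centered and uncorrelated, and $\mathbb EZ_S^2=\chi_{|S|}\ge c$.*

**Proof** Negating one sample preserves the law of the data, which gives the first two claims. Independence of the samples gives the variance. Now fix $i\in S$ and condition on all spins except those of sample $i$ in $I$. The conditional variance of $Z_S$ is at least $4\pi_0(1-\pi_0)|I|/p$. $\square$

### B. Correlations for various values of $B$

Let $\nu_{st}$ denote the correlations of the ferromagnet with weights $|\theta_{st}|$. We use three classical inequalities.

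* (Griffiths, Ginibre [11].) If $|\theta_{st}|\le\theta'_{st}$ for all pairs, then $|\mathbb E_\theta\prod_{s\in W}X_s|\le\mathbb E_{\theta'}\prod_{s\in W}X_s$ for every $W\subseteq V$.
* (Lebowitz [16].) $\mathbb E_{|\theta|}X_sX_tX_uX_v\le\nu_{st}\nu_{uv}+\nu_{su}\nu_{tv}+\nu_{sv}\nu_{tu}$.
* (Fisher [9].) $\nu_{st}$ is at most the sum of $\prod_e\tanh|\theta_e|$ over self-avoiding paths from $s$ to $t$.

We also use Weitz's recursion [25]. For $v\in W\subseteq V$, consider the model induced on $W$ with an added external field $h$. Let $\psi_v^W(h)$ be half the log-odds of $X_v=1$, and let $w_1,w_2,\dots$ be the neighbors of $v$ in $W$. Then

$$\psi^W_v(h)=h_v+\sum_jg_{vw_j}\big(\psi^{W-v}_{w_j}(h+h^{(j)})\big),\qquad g_{vw}(y)=\operatorname{atanh}(\tanh\theta_{vw}\tanh y).\tag{2}$$

Here $h^{(j)}$ equals $\theta_{vw_l}$ at $w_l$ for $l<j$, equals $-\theta_{vw_l}$ at $w_l$ for $l>j$, and is zero elsewhere. To obtain (2), reverse the fields that $v$ exerts on its neighbors one at a time, and telescope the ratio of partition functions.

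With $r=\tanh|\theta_{vw}|$, differentiation gives

$$|g_{vw}'(y)|=\frac r{1+(1-r^2)\sinh^2y}\le r,\qquad |g_{vw}''|\le2r .\tag{3}$$

Put $\omega_{vw}=r/(1+r)=\frac12(1-e^{-2|\theta_{vw}|})$, so that $r(1-\omega_{vw})=\omega_{vw}$. By concavity,

$$\kappa(v,W):=\sum_{w\in W}\omega_{vw}\le\kappa:=\tfrac d2\big(1-e^{-2B/d}\big).$$

Note that $\kappa<1$ if $B<B_c$, and $\kappa=1$ if $B=B_c$. Also $\kappa(w,W-v)\le\kappa-\omega_{vw}$.

For a matrix $\Gamma$ let $\|\Gamma\|_\square=\max\{|y^\top\Gamma z|:y,z\in[-1,1]^V\}$. Condition on any values of any set of spins, and let $v$ be any remaining vertex. Let $m,\Gamma$ be the conditional mean and covariance of one sample, and let $m^\pm,\Gamma^\pm$ be their values given also $X_v=\pm1$. For $A\ge1$, call the model *$A$-stable* if we always have

$$\|m^+-m^-\|_1\le A,\qquad\|\Gamma^+-\Gamma^-\|_\square\le A^2 .$$

The first condition is a form of spectral independence [1].

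Let $\delta=m^+-m^-$, and let $b$ be the conditional probability that $X_v=1$. Then $\Gamma=b\Gamma^++(1-b)\Gamma^-+b(1-b)\delta\delta^\top$. Row $v$ of $\Gamma^\pm$ vanishes and $\delta_v=2$. So stability implies

$$\|m^\pm-m\|_1\le A,\qquad\|\Gamma^\pm-\Gamma\|_\square\le2A^2,\qquad\sum_t|\Gamma_{vt}|\le A .\tag{4}$$

In particular $\chi_k\le A$ for all $k$. A disjoint union of $A$-stable models is $A$-stable, and a model with components of size at most $K$ is $2K$-stable.

**Lemma 2.** *If $B<B_c$, every model in $\mathcal G_d$ is $A$-stable with $A=2(1-\kappa)^{-3/2}$.*

**Proof** Let $K=1/(1-\kappa)$, so that $1+K\kappa=K$. For directions $y,z\in[-1,1]^V$, we show by induction on $|W|$ that at every $h$,

$$|\partial_y\psi_v^W|\le1+K\kappa(v,W),\qquad|\partial_y\partial_z\psi_v^W|\le2K^3\kappa(v,W).$$

Consider the term of (2) for a neighbor $w$, and write $\omega=\omega_{vw}$. By (3) and induction, its first derivative is at most
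$$r\big(1+K(\kappa-\omega)\big)=rK(1-\omega)=K\omega$$
in absolute value. Its second derivative is at most
$$2rK^2+2rK^3(\kappa-\omega)=2rK^3(1-\omega)=2K^3\omega .$$
Summing over $w$ completes the induction.

Conditioning on spins amounts to choosing $W$ and $h$. At that choice, $2\partial_y\psi_v^W=y^\top(m^+-m^-)$ and $2\partial_y\partial_z\psi_v^W=y^\top(\Gamma^+-\Gamma^-)z$. The two norms are therefore at most $2K$ and $4K^3$. $\square$

**Lemma 3.** *If $B\le B_c$, then $\sum_t|\mu_{vt}|^3\le\sum_t\nu_{vt}^3\le C$ for every vertex $v$.*

**Proof** Fix $y\in(0,1]$, and put $b=\operatorname{sech}^2B$ and $\eta=by^3/272$. We claim that for all $h$, and all $h'$ with $\|h'\|_\infty\le\eta$,

$$|\psi_v^W(h+h')-\psi_v^W(h)|\le\eta+y\,\kappa(v,W).$$

By induction and $\kappa\le1$, the argument of $g_{vw}$ in (2) moves by at most $\eta+L$, where $L=y(1-\omega_{vw})\in[y/2,1]$. At least half of any interval of length $L$ lies outside $(-L/4,L/4)$, and there (3) gives $|g_{vw}'|\le r(1-bL^2/17)$. So $g_{vw}$ varies by at most $r(L-bL^3/34)\le r(L-\eta)$ on such an interval. On an interval of length $\eta+L$ it varies by at most $rL=y\omega_{vw}$. Summing proves the claim.

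Since $\psi_v^V(0)=0$, the mean of $X_v$ under any field $h$ is at most $C\|h\|_\infty^{1/3}$ in absolute value.

Now work in the ferromagnet $|\theta|$. Let $T$ be the sum of the spins in a set $W$ of size $j$, and apply the field $u=j^{-3/4}$ on $W$. Integrating the bound on the means gives $\log\mathbb Ee^{uT}\le Cju^{4/3}=C$. Every term in the power series of $\mathbb EX_ve^{uT}$ is nonnegative, by Griffiths' inequality. Hence

$$u\sum_{t\in W}\nu_{vt}\le\mathbb EX_ve^{uT}\le Cu^{1/3}\,\mathbb Ee^{uT}\le Cu^{1/3}.$$

Thus $\sum_{t\in W}\nu_{vt}\le C\sqrt j$. The $j$th largest $\nu_{vt}$ is therefore at most $Cj^{-1/2}$, and the cubes are summable. $\square$

**Lemma 4.** *If $B>B_c$, there is $c_1\in(0,1)$ such that, for every large even $K$, some model in $\mathcal G_{d,K}$ has $\sum_{s,t}\mu_{st}^k\ge c_1^kK^2$ for all $k\ge1$.*

**Proof** Take $d$-regular graphs on $K$ vertices that converge locally to the tree and have edge expansion bounded below. Random regular graphs have both properties [4], [17]. Give each edge weight $B/d$, so that $(d-1)\tanh(B/d)>1$, and let $T=\sum_sX_s$.

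Under these hypotheses, Montanari, Mossel and Sly [17, Theorem 2.4] prove that the model conditioned on $T>0$ converges locally to the plus measure on the tree. That measure has positive mean spin, so $\mathbb E[T\mid T>0]\ge cK$. Conditioning on all spins but one gives $\mathbb P(T\ne0)\ge\pi_0$, and hence $\mathbb P(T>0)\ge\pi_0/2$. Therefore $\sum_{s,t}\mu_{st}=\mathbb ET^2\ge c_1K^2$. The correlations are nonnegative, and Jensen's inequality finishes the proof. $\square$

## V. TECHNIQUES

### A. Sufficient number of samples

There are $\binom nk$ coordinates of $Z$ with variance $\chi_k$. Low moments are thus poorly estimated, while moments of order proportional to $n$ are estimated very accurately. We need polynomials that use only the latter.

For $\gamma\in(0,1)$ and an integer $M\ge2/\gamma$, let

$$w(x)=\mathbb P\big(\mathrm{Bin}(M,x^2)\ge\gamma M\big).$$

The monomials of $w$ have degrees in $[2\gamma M,2M]$, and its coefficients have absolute sum at most $3^M$. Markov's inequality for the second factorial moment and Hoeffding's inequality give, on $[-1,1]$,

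$$0\le w(x)\le2x^4/\gamma^2,\qquad|w(x)-\mathbf 1\{x^2\ge\gamma\}|\le e^{-2M(x^2-\gamma)^2}.\tag{5}$$

**Lemma 5.** *Let $B\le B_c$. There is a constant $C_1\ge1$ such that, for all $M\ge4/\tau^2$ and $\theta,\theta'\in\mathcal G_d$,*

$$\ell_\tau(H_\theta,H_{\theta'})\le\frac CM+C_1^M\max_{\tau^2M\le k\le3M}|\chi_k(\theta)-\chi_k(\theta')| .$$

**Proof** Let $\varphi$ be a test function in the definition of $\ell_\tau$. Jackson's theorem gives a polynomial $J$ of degree at most $M$ with $|J-\varphi|\le C/M$ on $[-1,1]$. Since $J$ is bounded there, expanding in Chebyshev polynomials shows that its coefficients have absolute sum at most $C^M$.

Take $\gamma=\tau^2/2$. The monomials of $Jw$ have degrees in $[\tau^2M,3M]$, and its coefficients have absolute sum at most $C_1^M$. By (5),

$$|Jw-\varphi|\le|J-\varphi|\,w+|\varphi|(1-w)\le Cx^4/M .$$

Finally, $\int x^4\,dH_\theta\le C$ by Lemma 3, and likewise for $\theta'$. $\square$

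### B. Necessary number of samples

We apply Le Cam's two-point method after random relabeling.

**Lemma 6.** *Suppose that $\Delta_n(\theta,\theta')<1/3$, and that a relabeling-invariant target takes values more than $2\epsilon$ apart at $\theta$ and $\theta'$, in some pseudometric. Then no estimator is within $\epsilon$ of the target with probability at least $2/3$ throughout $\mathcal G_{d,p}$.*

**Proof** Otherwise, consider the event that the estimate is within $\epsilon$ of the value at $\theta$. It has probability at least $2/3$ under every relabeling of $\theta$, and at most $1/3$ under every relabeling of $\theta'$. Averaging gives $\Delta_n\ge1/3$. $\square$

## VI. DISTANCE BETWEEN UNLABELED MODELS

Let $\mathbf 1$ denote the all-ones vector. For each type $x\ne\mathbf 1$ put $e_x=p^{-1/2}(x^S-1)_S$, so that $Z=\sqrt p\,\mathbf 1+\sum_{x\ne\mathbf 1}N(x)e_x$. By Fourier inversion and Parseval's identity, every $y\in\mathbb R^{2^n-1}$ can be written as

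$$y=\sum_{x\ne\mathbf 1}z_xe_x,\qquad z_x=\sqrt p\,2^{-n}\sum_Sy_Sx^S,\qquad\sum_x|z_x|\le\sqrt p\,\|y\|_2 .\tag{6}$$

So the $e_x$ form a basis. Let $U=\sum_{x\ne\mathbf 1}u_xe_x$, with the $u_x$ independent and uniform on $[0,1)$. Rounding recovers $Z$ from $Z+U$, so the two carry the same information.

**Theorem 5.** *Let $B$ be arbitrary and let $\theta\in\mathcal G_{d,p}$ be $A$-stable. Let $Y$ have independent coordinates $Y_S\sim N(0,\chi_{|S|}(\theta))$. Then*
$$\mathrm{TV}(Z+U,\,Y)\le C^nA\,p^{-1/8}.$$

The proof is a martingale form of Lindeberg's method, in the spirit of [6]. As in [19], smoothness under lattice shifts then yields total variation.

**Proof** Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^{2^n-1}$, and let $\sigma=Ap^{-1/8}$.

*Step 1: increments.* Reveal the $np$ spins one at a time. Let $\bar Z_j$ and $\Sigma_j$ be the conditional mean and covariance of $Z$ after $j$ steps. We claim that their increments satisfy

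$$|\delta\bar Z_S|\le A/\sqrt p,\qquad|\delta\Sigma_{ST}|\le4nA^2/p .\tag{7}$$

The samples remain independent under the conditioning. Suppose the step reveals a spin of sample $i$, and let $m,\Gamma$ be the conditional mean and covariance of that sample. Put $R^S_s=\prod_{i'\in S\setminus\{i\}}X_s^{i'}$. The joint conditional law of the vectors $R^S$ is unaffected by the step.

If $i\in S$, then $\sqrt p\,\bar Z_S=m^\top\mathbb ER^S$. Otherwise $\bar Z_S$ does not change. So (4) gives the first bound.

Let $Q_{st}=\mathrm{Cov}(R^S_s,R^T_t)$. Telescoping the product over samples shows that $|Q_{st}|\le\sum_{i'\ne i}|\mathrm{Cov}(X_s^{i'},X_t^{i'})|$. By (4), each row and column of $Q$ has $\ell_1$ norm at most $nA$. If $i\in S\cap T$, then

$$p\,\Sigma_{ST}=\mathbb E\big[(R^S)^\top\Gamma R^T\big]+m^\top Qm .$$

By (4), these two terms change by at most $2A^2$ and $2nA^2$. In the other cases $p\,\Sigma_{ST}$ equals $m^\top Q\mathbf 1$, $\mathbf 1^\top Qm$ or $\mathbf 1^\top Q\mathbf 1$, and changes by at most $nA^2$. This proves (7).

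*Step 2: comparison after smoothing.* For a measurable $f$ with values in $[0,1]$ and $\Sigma\succeq0$, put

$$\Phi(z,\Sigma)=\mathbb Ef\big(z+(\Sigma+\sigma^2\mathrm{Id})^{1/2}\xi\big).$$

Partial derivatives of order $l\le4$ in $z$ are bounded by $C\sigma^{-l}$. The derivative in $\Sigma$ along a direction $\Sigma'$ is $\frac12\langle\nabla_z^2\Phi,\Sigma'\rangle$.

Let $\eta=2^{n+1}\sqrt n\,p^{-3/8}$. By (7), the entries of $\delta\bar Z$ and $\delta\Sigma$ have absolute sums at most $\sigma\eta$ and $\sigma^2\eta^2$. Taylor expansion, first in $\Sigma$ and then in $z$, shows that one step changes $\Phi(\bar Z_j,\Sigma_j)$ by

$$\langle\nabla_z\Phi,\delta\bar Z\rangle+\tfrac12\big\langle\nabla_z^2\Phi,\ \delta\Sigma+\delta\bar Z\,\delta\bar Z^\top\big\rangle+O(\eta^3+\eta^4).$$

The first two terms have conditional mean zero, by the martingale property and the law of total covariance. The initial value of $\Phi$ is $\mathbb Ef(Y+\sigma\xi)$ by Lemma 1, and its expected final value is $\mathbb Ef(Z+\sigma\xi)$. Therefore

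$$\mathrm{TV}(Z+\sigma\xi,\,Y+\sigma\xi)\le Cnp(\eta^3+\eta^4)\le C^np^{-1/8}.\tag{8}$$

*Step 3: shifts.* Fix a type $x\ne\mathbf 1$ and condition on the spins outside $I$. The types in $I$ are then independent, and each takes every value with probability at least $\pi_0^n$. We may therefore generate them by marking each vertex of $I$ with probability $2\pi_0^n$, giving each marked vertex type $x$ or $\mathbf 1$ by a fair coin, and drawing the unmarked types from the residual laws.

Condition also on the marks and on the unmarked types. If $L$ vertices are marked, then $Z$ is a fixed vector plus $\mathrm{Bin}(L,\frac12)\,e_x$. The distance between this binomial and its unit shift is its largest atom, which is at most $(L+1)^{-1/2}$. Since $\mathbb E(L+1)^{-1}\le(2\pi_0^n|I|)^{-1}$,

$$\mathrm{TV}(Z,Z+e_x)\le C^n/\sqrt p .$$

In the basis $(e_x)$, the density of $Z+U$ is constant on unit cubes. So for $0\le u\le1$ we have $\mathrm{TV}(Z+U,Z+U+ue_x)=u\,\mathrm{TV}(Z,Z+e_x)$. The triangle inequality and (6) give, for every $y$,

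$$\mathrm{TV}(Z+U,\,Z+U+y)\le C^n\|y\|_2 .\tag{9}$$

*Step 4: conclusion.* By (9), the distance from $Z+U$ to $Z+U+\sigma\xi$ is at most $C^n\sigma$. The distance from there to $Z+\sigma\xi$ is at most $\mathbb E\|U\|_2/\sigma\le C^np^{-3/8}$. Next apply (8). Finally, since $\chi_k\ge c$, the distance from $Y+\sigma\xi$ to $Y$ is at most $C\sigma\,\mathbb E\|\xi\|_2\le C^n\sigma$. $\square$

**Corollary 1.** *If $\theta,\theta'\in\mathcal G_{d,p}$ are $A$-stable, with power sums $\chi_k$ and $\chi_k'$, then*

$$\Delta_n(\theta,\theta')\le2^{n/2}\max_{k\le n}\frac{|\chi_k-\chi_k'|}{\chi_k+\chi_k'}+C^nAp^{-1/8}.$$

**Proof** Let $r_k$ be the ratio displayed. The squared Hellinger affinity of $N(0,\chi_k)$ and $N(0,\chi_k')$ is $\sqrt{1-r_k^2}\ge1-r_k^2$. Hence
$$\mathrm{TV}(Y,Y')^2\le1-\prod_S(1-r_{|S|}^2)\le\sum_Sr_{|S|}^2 .$$
Apply Theorem 5 to both models. $\square$

## VII. PROOF OF THEOREM 1

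The zero measure has loss at most $C$ by Lemma 3, so we may assume that $n$ is large.

(a) Let $\hat\chi_k$ be the average of $(Z+U)_S^2$ over the sets with $|S|=k$. With $Y$ in place of $Z+U$, this average has mean $\chi_k$ and variance at most $2A^2/\binom nk$, where $A$ is the constant of Lemma 2.

Given $\gamma\in(0,1)$ and $C_1\ge1$, choose $\zeta>0$ with $(3\zeta)^\gamma\le1/(4C_1)$, and put $M=\lfloor\zeta n\rfloor$. For $2\gamma M\le k\le3M$,
$$\binom nk\ge(n/k)^k\ge(3\zeta)^{-2\gamma M}\ge(4C_1)^{2M}.$$
Chebyshev's inequality and a union bound show that, with probability at least $0.9$ in the Gaussian model,

$$\max_{2\gamma M\le k\le3M}|\hat\chi_k-\chi_k|\le8A\,(2C_1)^{-M}.\tag{10}$$

By Theorem 5, (10) holds for the actual data with probability at least $2/3$ when $n\le c\log p$.

Take $\gamma=\tau^2/2$ and $C_1$ from Lemma 5. Output the histogram of any model in $\mathcal G_{d,p}$ whose power sums satisfy (10), or zero if there is none. When the true model satisfies (10), Lemma 5 bounds the loss by $C/M+16A\,2^{-M}\le C/n$.

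(b) Let $|S|=k\ge3$. The Ginibre and Lebowitz inequalities and Lemma 3 give

$$\mathbb EZ_S^4=\frac1{p^2}\sum_{s,t,u,v}(\mathbb EX_sX_tX_uX_v)^k\le3^k\Big(\frac1p\sum_{s,t}\nu_{st}^k\Big)^2\le C3^k .$$

Estimate $\chi_k$ by averaging $Z_S^2$ over $\lfloor n/k\rfloor$ disjoint sets $S$. The terms are independent. So if $3M\le n$, then with probability at least $2/3$ the errors for $3\le k\le3M$ are all at most $C^M/\sqrt n$. Take $M=\lfloor\zeta\log n\rfloor$ with $\zeta$ small, and fit a model as in (a). Lemma 5 bounds the loss by $C/M+2(CC_1)^M/\sqrt n\le C/\log n$. $\square$

## VIII. PROOF OF THEOREM 2

(a) The inequality follows from Corollary 1 and Lemmas 1 and 2.

For the minimax bound, let $x_0=\max(\tau,\tanh\lambda)$ and $x_1=\tanh B$. Every correlation in $[x_0,x_1]$ is realized by a single edge. Put $L=n+8$ and

$$y_j=\frac{x_0+x_1}2+\frac{x_1-x_0}2\cos\frac{\pi j}L,\qquad0\le j<2L .$$

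Form one matching of $L$ edges with the correlations $y_j$ for even $j$, and another with those for odd $j$. A trigonometric polynomial of degree less than $L$ has the same average over any $L$ equally spaced points of the circle. So the two matchings have equal power sums up to order $n$.

Take $\lfloor p/2L\rfloor$ copies of each, padded with isolated vertices. By Corollary 1, $\Delta_n<1/3$ when $n\le c\log p$.

Let $\varphi$ be the distance to the set $[-1,x_0]\cup\{y_j:j\text{ even}\}$. It is an admissible test function and vanishes on the first histogram. At least $L/8$ odd $j$ satisfy $\pi j/L\in[\pi/4,3\pi/4]$, and each has $\varphi(y_j)\ge c/L$. The histograms are thus at least $c/n$ apart, and Lemma 6 applies.

(b) Let $K=2\lfloor p^{1/16}\rfloor$, and let $\theta_*$ consist of $L=\lfloor p^{63/64}/K\rfloor$ copies of the model in Lemma 4. For large $p$, both $\theta$ and $\theta'$ are $p^{1/64}$-stable. This follows from the size of their components, or from the proof of Lemma 2 with $B'$ in place of $B$.

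For $k\le n$, the copies in $\theta_*$ contribute the same amount to $\chi_k$ in both unions, and this amount is at least $c_1^nLK^2/p\ge c_1^np^{3/64}$. The contributions of $\theta$ and $\theta'$ lie in $[0,p^{1/64}]$. Both unions are $2K$-stable. Corollary 1 gives

$$\Delta_n\le2^{n/2}c_1^{-n}p^{-1/32}+2KC^np^{-1/8}\le C^np^{-1/32}.\qquad\square$$

## IX. PROOF OF THEOREM 3

(a) Let $v(\theta)$ be the vector that records the number of vertices and the multiplicity of each nonzero value among the $\mu_{st}$, $s<t$. It is additive under disjoint unions.

Suppose that $v(\theta)=v(\theta')$ always implies $F(\theta)=F(\theta')$. Take any rational linear relation among vectors $v(\theta)$. After clearing denominators and separating signs, it becomes an equality of this kind between two disjoint unions. So $F$ defines a $\mathbb Q$-linear map on the span of these vectors. Extend the map to all finitely supported rational vectors. Its values on the coordinate vectors give $\alpha$ and $\varphi$ in (1).

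Hence, if $F$ is not a pair sum, there are models $\theta_0,\theta_1$ on $q$ vertices with $v(\theta_0)=v(\theta_1)$ and $F(\theta_0)\ne F(\theta_1)$. Take $\lfloor p/q\rfloor$ copies of each, padded with isolated vertices. All power sums agree, so $\Delta_n\le2qC^np^{-1/8}$. The values of $F$ differ by $\Omega(p)$. By Lemma 6, $F$ is hard.

(b) For fixed $k$, the Gaussian variance $2\chi_k^2/\binom nk$ of $\hat\chi_k$ tends to zero as $n$ grows. By Theorem 5, polynomial pair sums and their uniform limits are dimension-free.

Conversely, fix $\epsilon$ and suppose that $n$ samples suffice for all large $p$. Let $\mathcal K\subset\mathbb R^{n+1}$ be the closure of the set of points $(\chi_1,\dots,\chi_n,F/p)$ arising from $\mathcal G_d$. Disjoint unions realize all rational convex combinations of these points, so $\mathcal K$ is convex.

Any two models can be replicated to a common, arbitrarily large size without moving their points. By Theorem 2(a) and Lemma 6, there is therefore $\delta>0$ such that models whose $\chi_1,\dots,\chi_n$ agree within $\delta$ have values of $F/p$ within $2\epsilon$. Since the $\chi_k$ are bounded, $\mathcal K$ is compact. Its sections in the last coordinate have length at most $2\epsilon$.

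So $\mathcal K$ is disjoint from its translate by $3\epsilon$ in the last coordinate, and some hyperplane strictly separates the two. They have the same projection on the first $n$ coordinates, so the hyperplane is the graph of an affine function $\Lambda$. Thus

$$F/p<\Lambda(\chi_1,\dots,\chi_n)<F/p+3\epsilon\quad\text{on }\mathcal G_d ,$$

and $p\Lambda(\chi_1,\dots,\chi_n)$ is a polynomial pair sum.

(c) Subtract a multiple of $p$ so that $F$ vanishes on a single vertex, and choose $\theta_0$ with $F(\theta_0)\ne0$. In Theorem 2(b), let $\theta$ consist of as many copies of $\theta_0$ as fit, padded with isolated vertices, and let $\theta'$ have no edges. The values of $F$ on the two unions differ by $\Omega(p)$, and Lemma 6 applies.

Finally, let $B\le B_c$. By Theorem 1, the nontrivial pair sum with $\varphi(x)=\max(|x|-\tau,0)$ is dimension-free. $\square$

## X. PROOF OF THEOREM 4

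By Theorem 3(c), in parts (a) and (b) we may assume $B\le B_c\le\frac32\log3$. Then $\lambda\le\frac14\log3$, so $a:=\tanh\lambda\le2-\sqrt3$. By Theorem 3(a), it suffices to determine which graph parameters are pair sums.

Let $F$ be such a parameter, with $\alpha=0$, and let $f$ be its value on a single edge. Varying the weight of that edge gives

$$\varphi(x)=f\quad\text{for }a\le|x|\le\tanh B .\tag{11}$$

No correlation between distinct vertices exceeds $\tanh B$ in absolute value, since the conditional mean of a spin given the others does not. In a ferromagnet every edge has correlation at least $a$, and so contributes $f$.

On a cycle, two vertices have correlation $(P+Q)/(1+PQ)$, where $P$ and $Q$ are the products of $\tanh\theta_e$ along the two arcs between them. Consider the cycle $1,2,3,4$ with

$$\tanh\theta_{12}=\tanh\theta_{23}=2a,\qquad\tanh\theta_{34}=-\tanh\theta_{41}=z\in[\sqrt2a,2a].$$

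It belongs to $\mathcal G_d$ because $2a\le\tanh3\lambda\le\tanh(B/2)$. Each edge correlation has absolute value at least $\sqrt2a(1-4a^2)\ge a$. The diagonals have
$$\mu_{24}=0,\qquad\mu_{13}=\frac{4a^2-z^2}{1-4a^2z^2}.$$
So $F$ takes the value $4f+\varphi(\mu_{13})$ on the 4-cycle, for every such $z$. The choice $z=2a$ shows that this value is $4f$. Varying $z$ then shows that $\varphi=0$ on $[0,2a^2]$.

Next give all four edges a common weight $\beta\in[\lambda,B/2]$. Both diagonals have correlation $\tanh(\log\cosh2\beta)$, so $\varphi$ vanishes there too. At $\beta=\lambda$ this correlation is $2a^2/(1+a^4)\le2a^2$. Hence

$$\varphi=0\text{ on }[0,\rho],\qquad\rho=\tanh(\log\cosh B)=\frac{\sinh^2B}{2+\sinh^2B}.\tag{12}$$

(a) Take any graph with degrees at most $d$, and evaluate $F$ by giving each edge weight $\lambda$. All correlations are nonnegative. If $\rho\ge a$, then (11) and (12) give $\varphi=0$ on $[0,\tanh B]$, and so $F=0$.

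Suppose $\rho<a$. Then $\log\cosh B<\lambda\le B/6$, which forces $B\le1$. Hence
$$\rho\ge B^2/3\ge(6\lambda)(d\lambda)/3\ge2da^2,$$
and in particular $da<1/2$. By Fisher's bound, nonadjacent vertices have correlation at most $\sum_{l\ge2}d^{l-1}a^l\le2da^2\le\rho$. Therefore $F=f|E|$.

(b) Suppose that $|E|$ is a pair sum. Then $f=1$, so as in (a) we have $\rho<a$, $\log\cosh B<\lambda$ and $B\le1$.

Give the edges of the 4-cycle weight $(B-\lambda)/2$, and add the chord $(1,3)$ with weight $-\lambda$. Summing over spins 2 and 4 gives $\mu_{13}=-\tanh u$, where $u=\lambda-\log\cosh(B-\lambda)$. We have $0<u<\lambda$, and the hypothesis gives $u\le\log\cosh B$. Thus $|\mu_{13}|\le\rho$, and $b=\mathbb P(X_1=X_3)$ lies in $[(1-a)/2,1/2]$.

Since $\lambda\le1/6$, each cycle edge has correlation
$$b\tanh(B-\lambda)\ge\tfrac5{12}\tanh5\lambda\ge a .$$
Also $0\le\mu_{24}=b\tanh^2(B-\lambda)\le\frac12\tanh^2B\le\rho$.

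Now negate the weights at vertex 1. This makes $\mu_{13}$ positive, and preserves $\mu_{24}$ and all absolute values. By (11) and (12) the pair sum equals 4, but the graph has five edges. This is a contradiction.

(c) Here $B\ge6\lambda\ge6B^2$, so $B\le1/6<B_c$. For any two vertices $s\ne t$,
$$\sum_v|\theta_{sv}\theta_{vt}|\le\frac14\sum_v(|\theta_{sv}|+|\theta_{vt}|)^2\le\frac{B^2}2 .$$
By Fisher's bound, nonadjacent vertices satisfy

$$|\mu_{st}|\le\frac{B^2}2+\frac{B^3}{1-B}\le\tau_0:=\frac{B^2}2+\frac65B^3 .$$

For an edge, $\mu_{st}=\tanh(\theta_{st}+\operatorname{atanh}\mu_{st}')$, where $\mu'_{st}$ is the correlation after the edge is deleted. Since $2\operatorname{atanh}\tau_0<B^2+3B^3\le\lambda$, every edge satisfies
$$|\mu_{st}|\ge\tau_1:=\tanh(\lambda-\operatorname{atanh}\tau_0)>\tau_0 .$$

Use the polynomial $w$ of Section V with $\gamma=(\tau_0^2+\tau_1^2)/2$. By (5), $1-w(\mu_{st})\le e^{-cM}$ on edges. On other pairs,
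$$w(\mu_{st})\le\min(e^{-cM},C\mu_{st}^4)\le Ce^{-cM/4}|\mu_{st}|^3 .$$
By Lemma 3, $\int w\,dH_\theta$ is within $Ce^{-cM}$ of $|E|/p$. By (10) with $C_1=3$, this integral can be estimated within $C2^{-M}$, where $M=\lfloor\zeta n\rfloor$. So $O(\log(1/\epsilon))$ samples suffice for large $p$.

For the lower bound, fix $n$. Put $h=(\tanh B-a)/n$ and $y_j=a+jh$ for $0\le j\le n$. For each $j$ take $\lfloor pa2^{-n-1}\binom nj/y_j\rfloor$ disjoint edges of correlation $y_j$. Let $\theta$ consist of these edges for even $j$, and $\theta'$ of those for odd $j$, each padded to $p$ vertices. The finite difference identities

$$\sum_j(-1)^j\binom njy_j^{k-1}=0\quad(1\le k\le n),\qquad\sum_j(-1)^j\binom nj\frac1{y_j}=\frac{n!\,h^n}{\prod_jy_j}\ge e^{-Cn}$$

show that $\chi_1,\dots,\chi_n$ agree within $O(n/p)$, while the edge counts differ by at least $pe^{-Cn}-(n+1)$. By Corollary 1, $\Delta_n(\theta,\theta')\to0$ as $p\to\infty$. Lemma 6 gives $n_{|E|}(p,\epsilon)>n$ for large $p$ whenever $2\epsilon<e^{-Cn}$. $\square$

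## REFERENCES

[1] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*, 2020.

[2] Z. Bai and T. Hsing. The broken sample problem. *Probability Theory and Related Fields*, 131, 2005.

[3] J. Bento and A. Montanari. Which graphical models are difficult to learn? In *NIPS*, 2009.

[4] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9, 1988.

[5] G. Bresler. Efficiently learning Ising models on arbitrary graphs. In *STOC*, 2015.

[6] E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Annals of Probability*, 10, 1982.

[7] C. Daskalakis, N. Dikkala, and G. Kamath. Testing Ising models. arXiv:1612.03147.

[8] J. Fan, P. Rigollet, and W. Wang. Estimation of functionals of sparse covariance matrices. *Annals of Statistics*, 43, 2015.

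[9] M. E. Fisher. Critical temperatures of anisotropic Ising lattices. II. General upper bounds. *Physical Review*, 162, 1967.

[10] A. Gangrade, B. Nazer, and V. Saligrama. Limits on testing structural changes in Ising models. In *NeurIPS*, 2020.

[11] J. Ginibre. General formulation of Griffiths' inequalities. *Communications in Mathematical Physics*, 16, 1970.

[12] A. O. Hero and B. Rajaratnam. Large scale correlation screening. arXiv:1102.1204.

[13] S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

[14] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

[15] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45, 2017.

[16] J. L. Lebowitz. GHS and other inequalities. *Communications in Mathematical Physics*, 35, 1974.

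[17] A. Montanari, E. Mossel, and A. Sly. The weak limit of Ising models on locally tree-like graphs. *Probability Theory and Related Fields*, 152, 2012. arXiv:0912.0719.

[18] M. Neykov and H. Liu. Property testing in high dimensional Ising models. *Annals of Statistics*, 47, 2019.

[19] A. Röllin and N. Ross. Local limit theorems via Landau–Kolmogorov inequalities. *Bernoulli*, 21, 2015.

[20] N. Santhanam and M. J. Wainwright. Sample complexity of determining structures of graphical models. UC Berkeley.

[21] N. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Info. Theory*, 58, 2012.

[22] K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *NIPS*, 2017.

[23] G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

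[24] M. Vuffray, S. Misra, A. Y. Lokhov, and M. Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. In *NIPS*, 2016.

[25] D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, 2006.
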